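\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem*{remarks}{Remarks}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\Pi_2\mbox{-}\mathrm{CSP}}
\newcommand{\tuple}[1]{\mathbf{#1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lo}{\mathsf{o}}
\newcommand{\lx}{\mathsf{x}}
\newcommand{\ly}{\mathsf{y}}
\newcommand{\lz}{\mathsf{z}}

\title[Containment of Quantified Equality Constraints]{Containment of Quantified Equality Constraints is Undecidable}
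\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a structure $\cA$, let $\QCSP(\cA)$ be the set of positive Horn sentences, built from atoms by conjunction and both quantifiers, that hold in $\cA$. Chen, Madelaine and Martin proved that the containment $\QCSP(\cA)\subseteq\QCSP(\cB)$ is decidable for finite structures. We show that decidability is lost on the simplest infinite structures. These are the equality templates, whose finitely many relations are Boolean combinations of equalities on $\N$.

Firstly, we prove that containment is $\Pi^0_1$-complete for pairs of equality templates, and also when $\cA$ has two elements and $\cB$ is an equality template.

Secondly, we allow the relations to mention one constant. We give a fixed template of this kind for which it is undecidable whether a given relation is positive Horn definable. In this template, some relation is preserved by all finitary surjective polymorphisms and yet is not positive Horn definable. Thus the preservation theorem behind the algebraic method for finite-domain QCSP fails for $\omega$-categorical structures.

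Finally, still with one constant, we prove it undecidable whether two templates have the same QCSP, and whether a template has the QCSP of some finite structure. Without the constant, definability and the equivalence of two templates are decidable.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{constraint satisfaction problem} $\CSP(\cA)$ asks whether a given primitive positive sentence holds in a fixed structure $\cA$, called the template. Admitting universal quantifiers, one obtains the positive Horn (pH) sentences and the \emph{quantified constraint satisfaction problem} $\QCSP(\cA)$. Classifications of these problems rely on comparisons between templates. One needs to know when the yes-instances of one template are among those of another (\emph{containment}), when two templates give the same problem (\emph{equivalence}), and which relations a template can express (\emph{definability}).

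For the QCSP over finite templates, all three questions are decidable. Chen, Madelaine and Martin \cite{CMM} proved that $\QCSP(\cA)\subseteq\QCSP(\cB)$ iff $\cB$ is a homomorphic image of a finite power of $\cA$, and bounded the exponent by $|A|^{|B|}$. B\"orner, Bulatov, Chen, Jeavons and Krokhin \cite{BBCJK} proved that a relation is pH-definable iff all surjective polymorphisms preserve it.

Much of the theory of the CSP extends to $\omega$-categorical templates, and for the most familiar of these it remains effective. For example, primitive positive definability is decidable for the reducts of any finitely bounded homogeneous ordered Ramsey structure \cite{BPT}. Less is known for the QCSP. It is shown in \cite{CMM} that the characterisation by finite powers survives when $\cA$ is $\omega$-categorical and $\cB$ is finite, and that the method breaks down when $\cB$ is infinite. There are general characterisations by infinite powers, due to Keisler \cite{Keisler} and to Chen and M\"uller \cite{CM}, but they supply no algorithm.

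We prove that there is no algorithm, even when the templates are defined from equality alone. An \emph{equality template} has domain $\N$ and finitely many relations, each given by a Boolean combination of equalities, such as $x=y\vee y=z$. In other respects these templates are well understood. The complexity of their QCSPs is completely classified \cite{BC,ZMW}. For two of them, $\CSP(\cA)\subseteq\CSP(\cB)$ holds just when the identity or a constant map is a homomorphism from $\cA$ to $\cB$. Nevertheless, QCSP containment between equality templates is $\Pi^0_1$-complete (Theorem~\ref{thm:main}). The same holds when $\cA$ is a two-element structure and $\cB$ is an equality template. As equality is available in every structure, containment is undecidable for the templates definable in any one infinite structure, for instance the temporal templates over $(\mathbb{Q};<)$.

The idea is the following. When $\cB$ is an equality template, containment says that homomorphisms from finite powers of $\cA$ to $\cB$ can take arbitrarily many values. We design relations that turn elements with distinct values into elements with disjoint supports, which may be added together like tokens. Each token can be added in two ways. Sums of tokens therefore form a grid, and further relations make the homomorphism tile it. Since neither template can name an element, the origin of the grid and the names of the tiles must be recovered from the homomorphism itself.

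In the second part of the paper we consider \emph{pointed} equality templates, whose defining formulae may also use atoms $x=0$. We construct one such template for which pH-definability is undecidable (Theorem~\ref{thm:def}). The result of \cite{BPT} applies to this template, so the universal quantifier is responsible for the undecidability. The same template settles a structural question. Surjective polymorphisms characterise pH-definability for finite templates \cite{BBCJK} and for equality templates \cite{BC}, whereas the theorem of \cite{CM} for all $\omega$-categorical structures uses operations of infinite arity. We show that operations of finite arity do not suffice.

The last part concerns equivalence and the Q-cores of \cite{CMM}. For pointed equality templates, it is undecidable whether two templates have the same QCSP, and whether a template has a finite Q-core (Corollary~\ref{cor:equiv}). We also show where these results stop. Containment is decidable when $\cB$ is finite and $\cA$ is a pointed equality template. For equality templates without the constant, definability and equivalence are decidable; in fact, such a template is determined by its QCSP.

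Section~\ref{sec:prelim} collects notation and the classical facts that we use. Containment is treated in Section~\ref{sec:cont}, definability in Section~\ref{sec:def}, and equivalence and Q-cores in Section~\ref{sec:equiv}. Section~\ref{sec:final} gives a summary and some questions.

\textbf{Related work}. Our passage from formulae to homomorphisms (Lemma~\ref{lem:tohom}) is the product construction of \cite{CMM}, with free variables added. Computations have been encoded in powers of a structure before: by McKenzie for residual bounds of finite algebras \cite{McKenzie}, and through tilings by Willard for primitive positive definability \cite{Willard} and by Larrauri for promise CSPs \cite{Larrauri}. Klin, Lasota, Ochremiak and Toru\'nczyk \cite{KLOT} proved several variants of the homomorphism problem undecidable for structures built from tuples over a pure set. Our templates live on the pure set itself. The other containment problem of \cite{CMM}, which compares sentences, was shown NP-complete by Bova and Mogavero \cite{BM}.

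\section{Global Preliminaries}
\label{sec:prelim}

We write $\N:=\{0,1,\ldots\}$ and $[n]:=\{1,\ldots,n\}$. Signatures are finite and relational, and structures that are compared have the same signature. A \emph{pH formula} is built from atoms, equalities included, using $\wedge$, $\exists$ and $\forall$. It is $\Pi_2$ if it is prenex with prefix $\forall^*\exists^*$. We regard $\QCSP(\cA)$ as the set of pH sentences true in $\cA$, and $\PCSP(\cA)$ as the set of its $\Pi_2$ members.

An \emph{equality relation} is a relation on $\N$ defined by a Boolean combination of atoms $x=y$. A \emph{pointed equality relation} may also use atoms $x=0$. These are exactly the relations invariant under all permutations of $\N$, respectively under all permutations that fix $0$. There are finitely many of each arity, and they can be listed effectively. A \emph{(pointed) equality template} is a structure on $\N$ whose relations are of the corresponding kind. It is presented to an algorithm by its defining formulae. By a \emph{template} we shall mean a finite structure or a pointed equality template. The automorphism group of a template has finitely many orbits on $n$-tuples, for each $n$.

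Elements of a power $\cA^I$, with $I\neq\emptyset$, are called \emph{vectors}. The \emph{columns} of a tuple of vectors $\tuple{v}=(v_1,\ldots,v_k)$ are the tuples $(v_1(i),\ldots,v_k(i))$ for $i\in I$. Thus $\tuple{v}$ is in a relation of $\cA^I$ iff all its columns are in the corresponding relation of $\cA$. A \emph{polymorphism} of $\cA$ is a homomorphism $h$ from a finite power of $\cA$ to $\cA$. It \emph{preserves} a relation $R$ if $h(\tuple{v})\in R$ whenever all columns of $\tuple{v}$ are in $R$.

\begin{fact}[see \cite{Keisler,CMM}]\label{fact:pres}
Let $h:\cA^I\to\cB$ be a surjective homomorphism. If a pH formula holds in $\cA$ of every column of $\tuple{v}$, then it holds in $\cB$ of $h(\tuple{v})$.
\end{fact}

\begin{fact}\label{fact:approx}
Let $\cB$ be a pointed equality template, and let $E\subseteq\N$ contain $0$ and at least $n$ other elements. Then $\cB$ and its induced substructure on $E$ agree on all first-order formulae with at most $n$ variables, under all assignments in $E$.
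\end{fact}
\begin{proof}
Given fewer than $n$ elements of $E$, any element of $\N$ can be moved into $E$ by a permutation fixing these elements and $0$. Such a permutation is an automorphism of $\cB$. Now use induction on the formula.
\end{proof}

In particular, truth of first-order formulae in templates is uniformly decidable. So non-containment and pH-definability are both recursively enumerable.

A \emph{tile system} consists of a set $[q]$ of tiles and relations $H,V\subseteq[q]^2$. A \emph{tiling} of $X\subseteq\N^2$ is a map $\tau:X\to[q]$ with
\[(\tau(a,b),\tau(a+1,b))\in H\quad\mbox{and}\quad(\tau(a,b),\tau(a,b+1))\in V\]
wherever these pairs are defined. It \emph{begins with} the word $w_0\ldots w_s$ if $\tau(a,0)=w_a$ for $a\leq s$. By K\"onig's Lemma, if arbitrarily large squares $\{0,\ldots,n\}^2$ have tilings that begin with $w$, then so does $\N^2$. Call a tile system \emph{solvable} if $\N^2$ has a tiling with $\tau(0,0)=1$. The next fact comes from the standard simulation of Turing machines by tiles, applied in (ii) to a universal machine.

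\begin{fact}[\cite{Wang}, see \cite{BGG}]\label{fact:tiles}
(i) Solvability of tile systems is $\Pi^0_1$-complete under many-one reductions.
(ii) For some fixed tile system, it is undecidable whether $\N^2$ has a tiling that begins with a given word.
\end{fact}

Our decidability results use a theorem of Ramsey.

\begin{fact}[\cite{Ramsey}, see \cite{BGG}]\label{fact:ramsey}
It is decidable whether a relational first-order sentence with equality and with prefix $\exists^*\forall^*$ has a countably infinite model.
\end{fact}

\section{The Containment Problem for Equality Templates}
\label{sec:cont}

\subsection{Combinatorial characterisation}

\begin{thm}\label{thm:char}
Let $\cA$ be a template and $\cB$ an equality template. The following are equivalent.
\begin{enumerate}
\item[I.] For every $n$, some homomorphism from a finite power of $\cA$ to $\cB$ takes at least $n$ values.
\item[II.] $\QCSP(\cA)\subseteq\QCSP(\cB)$.
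\item[III.] $\PCSP(\cA)\subseteq\PCSP(\cB)$.
\end{enumerate}
\end{thm}

We prove this through two lemmas. They allow free variables, which are needed in Section~\ref{sec:def}.

\begin{lem}\label{lem:tohom}
Let $\cA,\cB$ be templates, $k\geq0$, $K\subseteq A^k$ finite and non-empty, and $\tuple{b}\in B^k$. Suppose that every $\Pi_2$ pH formula that holds in $\cA$ of all tuples of $K$ holds in $\cB$ of $\tuple{b}$. Then, for every finite $E\subseteq B$, there are a finite set $I$ and a homomorphism $h:\cA^I\to\cB$ whose image contains $E$, and which maps some tuple of vectors with columns in $K$ to $\tuple{b}$.
\end{lem}
\begin{proof}
Let $\tuple{e}=(e_1,\ldots,e_n)$ list $E$. Take a finite $I\subseteq K\times A^n$ such that every member of $K\times A^n$ is the image of a member of $I$ under an automorphism of $\cA$. Let $u_1,\ldots,u_{k+n}\in A^I$ be the projections. For a finite $W\subseteq A^I$ that contains them, put
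\[\theta_W(z_1,\ldots,z_k):=\forall z_{k+1}\ldots\forall z_{k+n}\ \exists (y_w)_{w\in W}\ \Bigl(\Delta_W\wedge\bigwedge_{l\leq k+n}z_l=y_{u_l}\Bigr),\]
where $\Delta_W$ is the conjunction of the facts of $\cA^I$ on $W$, written in the variables $y_w$.

The formula $\theta_W$ holds of each $\tuple{a}\in K$. Indeed, given $\tuple{x}\in A^n$, write $(\tuple{a},\tuple{x})=\gamma(i)$ with $i\in I$ and $\gamma$ an automorphism, and set $y_w:=\gamma(w(i))$. Hence $\theta_W$ holds of $\tuple{b}$. Evaluating its universal variables at $\tuple{e}$ gives a homomorphism from the substructure on $W$ to $\cB$ that sends $(u_1,\ldots,u_{k+n})$ to $(\tuple{b},\tuple{e})$.

For each $W$ there are finitely many such homomorphisms, up to automorphisms of $\cB$ that fix $(\tuple{b},\tuple{e})$. As $A^I$ is countable, the usual application of K\"onig's Lemma \cite{BN} yields one defined on all of $\cA^I$.
\end{proof}

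\begin{lem}\label{lem:fromhom}
Let $\cB$ be a pointed equality template, and let $h:\cA^I\to\cB$ be a homomorphism whose image contains $0$ and at least $n$ other elements. If a pH formula with at most $n$ variables holds in $\cA$ of every column of $\tuple{v}$, then it holds in $\cB$ of $h(\tuple{v})$.
\end{lem}
\begin{proof}
Apply Fact~\ref{fact:pres} to the substructure of $\cB$ induced on the image of $h$, and then apply Fact~\ref{fact:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For I $\Rightarrow$ II, compose with a permutation so that $0$ is in the image, and use Lemma~\ref{lem:fromhom}. The implication II $\Rightarrow$ III is immediate, and III $\Rightarrow$ I is Lemma~\ref{lem:tohom} with $k=0$.
\end{proof}

\begin{ex}
Let $\cA$ have domain $\{0,1\}$ and the relation $z=\min(x,y)$, and let $\cB$ be the equality template with the relation $z=x\vee z=y$. Send $v\in\{0,1\}^n$ to the position of its first $0$, or to $n+1$ if it has none. This is a homomorphism with $n+1$ values, so $\QCSP(\cA)\subseteq\QCSP(\cB)$.
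\end{ex}

\subsection{Undecidability}
\label{sec:undec}

\begin{thm}\label{thm:main}
Deciding whether $\QCSP(\cA)\subseteq\QCSP(\cB)$ is $\Pi^0_1$-complete in each of the following cases:
\begin{enumerate}
\item[(i)] $\cA$ and $\cB$ are equality templates;
\item[(ii)] $\cA$ has domain $\{0,1\}$ and $\cB$ is an equality template.
\end{enumerate}
The same holds for $\PCSP$ in place of $\QCSP$.
\end{thm}

Fix a tile system $([q],H,V)$ and put $m:=2q+5$. We handle both cases together, by letting $D$ be either $\N$ or $\{0,1\}$. We first state three conditions on a map $h:D^I\to\N$, and then observe that they say that $h$ is a homomorphism between two templates.

For elements of $D$, let $\maj(p_1,\ldots,p_m)$ be the entry that occurs more than $m/2$ times, or $p_1$ if there is none. Put
\[
x\oplus_o y:=\begin{cases}x&\mbox{if }y=o,\\ y&\mbox{otherwise,}\end{cases}
\qquad
x\ominus_o y:=\begin{cases}x&\mbox{if }y=o,\\ o&\mbox{otherwise.}\end{cases}
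\]
These operations are applied to vectors coordinatewise, with $o$ a vector too.

A \emph{frame} for $h$ is a tuple of vectors $(p_1,\ldots,p_m,r)$ such that $h(p_1),\ldots,h(p_m)$ are pairwise distinct and $r$ differs in every coordinate from $o:=\maj(p_1,\ldots,p_m)$. The following notions are relative to a frame, and we drop the subscript $o$.
\begin{itemize}
\item The \emph{support} of $v$ is $\supp(v):=\{i\in I:v(i)\neq o(i)\}$. We have $\supp(u\ominus v)=\supp(u)\setminus\supp(v)$. A $\oplus$-sum of vectors with pairwise disjoint supports agrees with each summand on its support and with $o$ elsewhere, whatever the order of summation.
\item For non-empty $S\subseteq[m]$, let $p_S$ be the $\oplus$-sum of the $p_j$ with $j\in S$, taken in increasing order. A vector $g$ is \emph{fresh} if $h(g)$ differs from $h(r)$ and from every $h(p_S)$. This excludes at most $2^m$ values.
\item If $D=\N$, a \emph{twin} of $g$ is a vector with the same support as $g$ that differs from $g$ throughout this support. If $D=\{0,1\}$, the only twin of $g$ is $\max(g,o)$. In both cases every $g$ has a twin, and the support of a twin is contained in $\supp(g)$.
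\item A \emph{ruler} is a tuple $(d_0,\ldots,d_q)$ of fresh vectors with pairwise distinct values under $h$. Its \emph{marks} are $c_t:=h(d_0\oplus\cdots\oplus d_t)$ for $t\in[q]$.
\end{itemize}
Fresh vectors are the tokens of the introduction, twins give the second way of adding a token, and marks name the tiles. Call $h$ \emph{good} if the following hold for every frame.
\begin{enumerate}
\item[(C1)] If $f$ and $g$ are fresh and $h(f)\neq h(g)$, then $h(g\ominus f)=h(g)$.
\item[(C2)] If $(d_0,\ldots,d_q)$ is a ruler and $d'$ is a twin of $d_0$, then the marks are pairwise distinct and $h(d')=c_1$.
\item[(C3)] Let $(d_0,\ldots,d_q)$ be a ruler, $d'$ a twin of $d_0$, $g$ a fresh vector and $g'$ a twin of $g$. Let $w$ agree with $d'$ on $\supp(d_0)$ and with $o$ on $\supp(g)$. If $h(w)=c_t$, then there are $(t,t')\in H$ and $(t,t'')\in V$ such that $h(w\oplus g)=c_{t'}$ and $h(w\oplus g')=c_{t''}$.
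\end{enumerate}

\begin{lem}\label{lem:templates}
From the tile system one can compute an equality template $\cA_{\N}$, a structure $\cA_{\{0,1\}}$ on $\{0,1\}$ and an equality template $\cB$ such that, for both choices of $D$, a map $h:D^I\to\N$ is good iff it is a homomorphism from $\cA_D^I$ to $\cB$. Each relation of $\cB$ contains all tuples with at most two distinct entries.
\end{lem}
\begin{proof}
For each of the three conditions, introduce one variable for every vector that it mentions. This includes $p_1,\ldots,p_m,r,o$, all the $p_S$, and the other compound vectors, such as $g\ominus f$ and $d_0\oplus\cdots\oplus d_t$.

Let $\alpha$ say, of a single column, that the compound vectors are formed as described, that $r\neq o$, and that the hypotheses on twins and on $w$ hold in this column. For $D=\N$ this is a Boolean combination of equalities. For instance, $g'$ is a twin of $g$ iff in each column either $g=g'=o$ or $g,g',o$ are pairwise distinct. The hypothesis on $w$ reads $(d_0\neq o\rightarrow w=d')\wedge(g\neq o\rightarrow w=o)$. For $D=\{0,1\}$, only the clause for twins changes.

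All the remaining hypotheses, and the conclusion, are Boolean combinations of equalities between values of $h$. Let $\beta$ be the implication from those hypotheses to the conclusion. It does not depend on $D$. The condition then says: if every column of a tuple of vectors satisfies $\alpha$, its image under $h$ satisfies $\beta$.

Take one relation symbol for each condition, and interpret it by $\alpha$ in $\cA_D$ and by $\beta$ in $\cB$. The last assertion holds because the premise of $\beta$ requires $m>2$ distinct entries.
\end{proof}

\begin{lem}\label{lem:sound}
If a good map $h:D^I\to\N$ takes at least $2^m+q+1+2n$ values, then $\{0,\ldots,n\}^2$ has a tiling with $\tau(0,0)=1$.
\end{lem}
\begin{proof}
There is a frame, since $h$ takes at least $m$ values and $|D|\geq2$. Fix one, and list $q+1+2n$ fresh vectors with pairwise distinct values. Go through the list in order. Replace the current vector $g$ by $g\ominus f$, successively for each earlier vector $f$. By (C1), no step changes the value of $g$, so $g$ stays fresh. We obtain fresh vectors
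\[d_0,\ldots,d_q,\quad f_1,\ldots,f_n,\quad g_1,\ldots,g_n\]
with distinct values and pairwise disjoint supports. The first $q+1$ form a ruler, whose marks are distinct by (C2). Choose twins $d'$, $f'_a$, $g'_b$ of $d_0$, $f_a$, $g_b$. For $0\leq a,b\leq n$, put
\[w_{a,b}:=d'\oplus f_1\oplus\cdots\oplus f_a\oplus g'_1\oplus\cdots\oplus g'_b.\]
Then $h(w_{0,0})=c_1$ by (C2), and each $w_{a,b}$ agrees with $d'$ on $\supp(d_0)$.

Suppose $h(w_{a,b})=c_t$. If $a<n$, then $w_{a,b}$ agrees with $o$ on $\supp(f_{a+1})$, and $w_{a+1,b}=w_{a,b}\oplus f_{a+1}$. So (C3), applied to $f_{a+1}$ and $f'_{a+1}$, gives $h(w_{a+1,b})=c_{t'}$ with $(t,t')\in H$. If $b<n$, then (C3), applied to $g_{b+1}$ and $g'_{b+1}$, likewise gives $h(w_{a,b+1})=c_{t''}$ with $(t,t'')\in V$. By induction every $h(w_{a,b})$ is a mark. Since the marks are distinct, the equation $h(w_{a,b})=c_{\tau(a,b)}$ defines a tiling.
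\end{proof}

For the converse we must satisfy the conditions for all frames at once. We arrange that all frames have the same vector $o$, and all rulers the same marks.

\begin{lem}\label{lem:complete}
Suppose the tile system is solvable and $n\geq q+1$. Then there are a finite set $I$ and a good map $h:D^I\to\N$ with image $\{0,\ldots,q+n\}$. Moreover, there is a coordinate $*\in I$ such that $h(v)\neq0$ iff $v(*)=1$.
\end{lem}
\begin{proof}
Let $\tau$ tile $\N^2$ with $\tau(0,0)=1$. The set $I$ consists of $*$ and of $n$ \emph{cells}. A cell is one coordinate if $D=\N$, and an ordered pair of coordinates if $D=\{0,1\}$. In a given vector, a cell is
\begin{itemize}
\item \emph{blank} if it holds $0$, respectively $(0,1)$;
\item \emph{black} if it holds $1$, respectively $(1,0)$;
\item \emph{grey} otherwise.
\end{itemize}
Let $z$ be the vector with $z(*)=1$ and all cells blank. For $i\in[n]$, the \emph{unit vector} $e_i$ is obtained from $z$ by making cell $i$ black.

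Put $h(v):=0$ if $v(*)\neq1$. Otherwise, let $v$ have $a$ black cells and $b$ grey cells, and put
\[
h(v):=\begin{cases}
q+i&\mbox{if }v=e_i,\\
\tau(a,b-1)&\mbox{if }b\geq1,\\
a-1&\mbox{if }b=0\mbox{ and }2\leq a\leq q+1,\\
1&\mbox{in the remaining cases.}
\end{cases}
\]
The image and the coordinate $*$ are as claimed. Only unit vectors have values above $q$.

Consider any frame. At most $q+1$ of the $p_j$ have values in $\{0,\ldots,q\}$, so at least $q+4$ of them are distinct unit vectors. In each coordinate, at least $q+3>m/2$ of these agree with $z$. Hence $o=z$. It follows that $r(*)\neq1$, so $h(r)=0$. Also, for each $t\in[q]$, a sum of $t+1$ of these unit vectors is a vector $p_S$ with value $t$. Therefore every fresh vector is a unit vector. The support of $e_i$ is cell $i$, and every twin of $e_i$ is obtained from $z$ by making cell $i$ grey.

Distinct unit vectors have disjoint supports, which gives (C1). A ruler consists of distinct unit vectors, so $c_t=t$ for all $t$, and $h(d')=\tau(0,0)=1$. This gives (C2). In (C3), suppose $h(w)=t\in[q]$. Then $w(*)=1$, and $w$ has a grey cell, namely $\supp(d_0)$. So $t=\tau(a,b-1)$, where $a$ and $b$ count the black and grey cells of $w$. The cell $\supp(g)$ is blank in $w$, black in $w\oplus g$ and grey in $w\oplus g'$, and these three vectors agree elsewhere. Hence $h(w\oplus g)=\tau(a+1,b-1)$ and $h(w\oplus g')=\tau(a,b)$, as required.
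\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in $\Pi^0_1$ was noted after Fact~\ref{fact:approx}. By Lemmas~\ref{lem:templates}, \ref{lem:sound} and \ref{lem:complete}, the pair $(\cA_D,\cB)$ satisfies condition I of Theorem~\ref{thm:char} iff the tile system is solvable. Now apply Theorem~\ref{thm:char} and Fact~\ref{fact:tiles}(i).
\end{proof}

\begin{remarks}
It follows that no computable function of $\cA$ and $\cB$ bounds the length of a shortest sentence in $\QCSP(\cA)\setminus\QCSP(\cB)$. Also, the proof of Lemma~\ref{lem:sound} shows that a good map on $D^I$, for finite $I$, takes at most $2^m+|I|+1$ values. So, even when the containment holds, no finite power of $\cA_{\N}$ maps homomorphically onto $\cB$.
\end{remarks}

\subsection{Finite targets}

In Theorem~\ref{thm:main}, it is $\cB$ that has to be infinite.

\begin{prop}\label{prop:finite}
Given a pointed equality template $\cA$ and a finite structure $\cB$, it is decidable whether $\QCSP(\cA)\subseteq\QCSP(\cB)$.
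\end{prop}
\begin{proof}
Let $n:=|B|$ and $r:=(n+1)^n$. In the proof of Lemma~\ref{lem:tohom}, with $k=0$ and $E=B$, we may take $I=\{0,\ldots,n\}^n$. So, as in \cite{CMM}, containment holds iff there is a surjective homomorphism $\cA^r\to\cB$. Represent such a map by $r$-ary predicates $P_b$, for $b\in B$, and represent $0$ by an existential variable. Being a homomorphism is then a universal statement, and being surjective is an existential one. Apply Fact~\ref{fact:ramsey}.
\end{proof}

\section{The Definability Problem}
\label{sec:def}

\begin{thm}\label{thm:def}
There is a pointed equality template $\cG$, with two relations, such that:
\begin{enumerate}
\item[(i)] it is undecidable whether a given pointed equality relation is pH-definable in $\cG$;
\item[(ii)] some pointed equality relation is preserved by all surjective polymorphisms of $\cG$, but is not pH-definable in $\cG$.
\end{enumerate}
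\end{thm}

The new difficulty is that one template has to be both the source and the target of our homomorphisms. We give each relation a block of extra arguments, whose equality pattern selects one of these two roles. The constant $0$ serves to switch the relation off.

\subsection{The template}

Fix the tile system $([q],H,V)$ of Fact~\ref{fact:tiles}(ii). By adding tiles that occur in neither $H$ nor $V$, we may assume $q\geq5$. Put $k:=q(q+1)/2$. We single out three mutually exclusive kinds of tuple $\tuple{m}\in\N^k$.
\begin{itemize}
\item It is \emph{void} if it contains $0$.
\item It is an \emph{alphabet} if it is not void and has exactly four distinct entries, with multiplicities $1$, $2$, $3$ and $k-6$. We call these its letters $\lz$, $\lx$, $\ly$ and $\lo$, in that order.
\item It is a \emph{palette} if it is not void and has exactly $q$ distinct entries, with multiplicities $1,\ldots,q$. We write $c_t$ for the entry of multiplicity $t$. A \emph{name} is a non-zero number that does not occur in the palette.
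\end{itemize}
The relation $S_1(\tuple{m},g,f,u)$ of $\cG$ holds iff one of the following does:
\begin{itemize}
\item $\tuple{m}$ is void;
\item $\tuple{m}$ is an alphabet, and $u=\lz$ if $g=\lz\neq f$, while $u=\lo$ otherwise;
\item $\tuple{m}$ is a palette, and if $g$ and $f$ are distinct names then $u=g$.
\end{itemize}
The relation $S_2(\tuple{m},g,v,v',v'')$ of $\cG$ holds iff one of the following does:
\begin{itemize}
\item $\tuple{m}$ is void;
\item $\tuple{m}$ is an alphabet, and either $(g,v,v',v'')=(\lz,\lo,\lx,\ly)$, or $g\neq\lz$ and $v=v'=v''\neq\lz$;
\item $\tuple{m}$ is a palette, and if $g$ is a name and $v=c_t$, then $v'=c_{t'}$ and $v''=c_{t''}$ for some $(t,t')\in H$ and $(t,t'')\in V$.
\end{itemize}
Both are pointed equality relations.

Index $k$-tuples by $\mathbb{Z}_k$. Fix an alphabet $\mu$; from now on $\lz,\lx,\ly,\lo$ denote its letters. Fix also a palette $\nu$ with $c_t=t$ for all $t$. Its names are the numbers above $q$.

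Let $w=w_0\ldots w_s$ be a word over $[q]$, with $s\geq1$. We define a finite set $K_w$ of tuples $(\tuple{m},g_1,\ldots,g_s,v_0,\ldots,v_s)$. It has one tuple for each cyclic shift $\tuple{m}$ of $\mu$ and each $j\in\{0,\ldots,s\}$, given by
\[
g_i:=\begin{cases}\lz&\mbox{if }i=j,\\ \lo&\mbox{otherwise,}\end{cases}
\qquad
v_i:=\begin{cases}\lx&\mbox{if }1\leq j\leq i,\\ \lo&\mbox{otherwise.}\end{cases}
\]
We also put $\tuple{b}_w:=(\nu,q+1,\ldots,q+s,w_0,\ldots,w_s)$.

\subsection{Characterisation}

\begin{prop}\label{prop:closure}
For every such word $w$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some tiling of $\N^2$ begins with $w$.
\item[(ii)] Every pH formula that holds in $\cG$ of all tuples of $K_w$ holds of $\tuple{b}_w$.
\end{enumerate}
\end{prop}

Say that a polymorphism of $\cG$ \emph{realises} $w$ if it maps some tuple of vectors with columns in $K_w$ to $\tuple{b}_w$.

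\begin{lem}\label{lem:defcomplete}
If a tiling $\tau$ of $\N^2$ begins with $w$, and $n\geq s$, then $w$ is realised by a polymorphism with image $\{0,\ldots,q+n\}$.
\end{lem}
\begin{proof}
Let $I$ be the disjoint union of $[n]$ and $\mathbb{Z}_k$. We define $h:\N^I\to\N$ on three disjoint families of vectors.
\begin{itemize}
\item For $j\in\mathbb{Z}_k$, let $M_j$ have the entry $\mu(j)$ at each $i\in[n]$, and $\mu(j+l)$ at $l\in\mathbb{Z}_k$. Put $h(M_j):=\nu(j)$.
\item For $i\in[n]$, let $e_i$ have $\lz$ at $i$ and $\lo$ elsewhere. Put $h(e_i):=q+i$.
\item A \emph{grid vector} has all its entries in $\{\lo,\lx,\ly\}$ and is $\lo$ on $\mathbb{Z}_k$. If it has $a$ entries $\lx$ and $b$ entries $\ly$, its value is $\tau(a,b)$.
\end{itemize}
Every other vector has value $0$. Since $\lz$ occurs once in $\mu$, each $M_j$ has $\lz$ at exactly one $l\in\mathbb{Z}_k$, and each $l$ arises from exactly one $j$. In particular the $M_j$ are distinct, and $h$ is well defined.

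The image is as claimed. Let $v_i$ have $\lx$ at $1,\ldots,i\in[n]$ and $\lo$ elsewhere. The tuple $((M_j)_j,e_1,\ldots,e_s,v_0,\ldots,v_s)$ has its columns in $K_w$, and $h$ maps it to $\tuple{b}_w$.

It remains to prove that $h$ is a polymorphism. Take a tuple of vectors whose columns all lie in $S_1$, or all lie in $S_2$, and let $\tuple{m}$ be its first $k$ vectors. If $h(\tuple{m})$ is void, there is nothing to prove. Otherwise each vector of $\tuple{m}$ belongs to one of the three families, and so uses only the four letters of $\mu$. No column of $\tuple{m}$ is then void or a palette. Hence every column of $\tuple{m}$ is an alphabet, and contains all four letters of $\mu$. In particular, the column at $l\in\mathbb{Z}_k$ contains $\lz$. In the three families, the only vector with $\lz$ at $l$ is the $M_j$ corresponding to $l$. So every $M_j$ occurs in $\tuple{m}$, which is therefore a rearrangement of $(M_j)_j$. Consequently each column of $\tuple{m}$ is a rearrangement of $\mu$, and $h(\tuple{m})$ is a rearrangement of $\nu$. Thus the letters have their fixed meanings in every column, and $h(\tuple{m})$ is a palette with $c_t=t$.

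For $S_1$, suppose that $h(g)$ and $h(f)$ are distinct names. Then $g=e_i$ and $f=e_{i'}$ with $i\neq i'$. The columns force $u=e_i$, so $h(u)=h(g)$.

For $S_2$, suppose that $h(g)$ is a name and $h(v)\in[q]$. Then $g=e_i$ for some $i$. The columns show that $v$ has no entry $\lz$, so $v$ is a grid vector, say with counts $(a,b)$. They also show that $v(i)=\lo$, and that $v'$ and $v''$ arise from $v$ by changing this entry to $\lx$ and to $\ly$. The three values are $\tau(a,b)$, $\tau(a+1,b)$ and $\tau(a,b+1)$, as required.
\end{proof}

\begin{lem}\label{lem:defsound}
Let $h:\cG^I\to\cG$ be a polymorphism that realises $w$, and whose image contains $q+1,\ldots,q+2n$, where $n\geq s$. Then $\{0,\ldots,n\}^2$ has a tiling that begins with $w$, and $2n\leq|I|+1$.
\end{lem}
\begin{proof}
Let $(\tuple{m},g_1,\ldots,g_s,v_0,\ldots,v_s)$ have columns in $K_w$ and image $\tuple{b}_w$. For a vector $g$, put $Z(g):=\{i\in I:g(i)=\lz\}$. Let $g-f$ be the vector with $\lz$ on $Z(g)\setminus Z(f)$ and $\lo$ elsewhere. All columns of $(\tuple{m},g,f,g-f)$ lie in $S_1$, and $h(\tuple{m})=\nu$. Hence $h(g-f)=h(g)$ whenever $h(g)$ and $h(f)$ are distinct numbers above $q$.

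The vectors $g_1,\ldots,g_s$ have entries in $\{\lo,\lz\}$, pairwise disjoint sets $Z(g_j)$, and values $h(g_j)=q+j$. We extend the list to $g_1,\ldots,g_{2n}$, keeping these three properties. To obtain $g_j$ for $j>s$, take a vector with value $q+j$ and subtract $g_1,\ldots,g_{j-1}$ from it in turn. The $g_j$ are distinct and are determined by the sets $Z(g_j)$, so at most one of these sets is empty. This proves $2n\leq|I|+1$.

For $0\leq a,b\leq n$, let $v_{a,b}$ have $\lx$ on $Z(g_1)\cup\cdots\cup Z(g_a)$, have $\ly$ on $Z(g_{n+1})\cup\cdots\cup Z(g_{n+b})$, and have $\lo$ elsewhere. By the definition of $K_w$, we have $v_{a,0}=v_a$ for $a\leq s$, and so $h(v_{a,0})=w_a$.

Suppose $h(v_{a,b})\in[q]$. If $a<n$, let $v''$ arise from $v_{a,b}$ by writing $\ly$ on $Z(g_{a+1})$. All columns of $(\tuple{m},g_{a+1},v_{a,b},v_{a+1,b},v'')$ lie in $S_2$, so $(h(v_{a,b}),h(v_{a+1,b}))\in H$. If $b<n$, let $v'$ arise from $v_{a,b}$ by writing $\lx$ on $Z(g_{n+b+1})$. The tuple $(\tuple{m},g_{n+b+1},v_{a,b},v',v_{a,b+1})$ similarly gives $(h(v_{a,b}),h(v_{a,b+1}))\in V$. By induction, $\tau(a,b):=h(v_{a,b})$ is the required tiling.
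\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
For (i) $\Rightarrow$ (ii), combine Lemmas~\ref{lem:defcomplete} and \ref{lem:fromhom}, taking $n$ at least the number of variables of the formula. For (ii) $\Rightarrow$ (i), Lemma~\ref{lem:tohom} supplies the polymorphism of Lemma~\ref{lem:defsound} for every $n\geq s$. So all large squares have tilings that begin with $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
(i) Given $w$, list the finitely many pointed equality relations that contain $K_w$ and omit $\tuple{b}_w$. Every relation definable in $\cG$ is a pointed equality relation. So, by Proposition~\ref{prop:closure}, some relation on the list is pH-definable iff no tiling of $\N^2$ begins with $w$. An algorithm for definability would thus contradict Fact~\ref{fact:tiles}(ii).

(ii) Choose $w$ with which some tiling of $\N^2$ begins. Let $R$ consist of all $h(\tuple{v})$ where $h$ is a surjective polymorphism of $\cG$ and $\tuple{v}$ has its columns in $K_w$. The identity shows $K_w\subseteq R$. If $h,h_1,\ldots,h_r$ are surjective polymorphisms, then so is $h(h_1(\tuple{x}_1),\ldots,h_r(\tuple{x}_r))$, where the $\tuple{x}_i$ are disjoint tuples of variables. Hence $R$ is preserved by all surjective polymorphisms. These include the permutations that fix $0$, so $R$ is a pointed equality relation.

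No surjective polymorphism realises $w$, for otherwise Lemma~\ref{lem:defsound} would give $2n\leq|I|+1$ for all $n\geq s$. So $\tuple{b}_w\notin R$. By Proposition~\ref{prop:closure}, $R$ is not pH-definable.
\end{proof}

\subsection{The need for a constant}

Bodirsky and Chen \cite{BC} proved that an equality relation is pH-definable in an equality template iff it is preserved by all surjective polymorphisms. So Theorem~\ref{thm:def}(ii) fails without the constant. Their theorem implies that part (i) fails too.

\begin{prop}\label{prop:eqdef}
It is decidable whether a given equality relation $R$ is pH-definable in a given equality template $\cA$.
\end{prop}
\begin{proof}
The yes-instances are recursively enumerable. To enumerate the no-instances, it suffices by \cite{BC} to decide, for each $r$, whether some $r$-ary polymorphism with infinite image fails to preserve $R$. Indeed, such a polymorphism becomes surjective when its values are renamed.

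Suppose $h$ is one, and let $\tuple{w}$ list the entries of $r$ tuples of $R$ that witness the failure. Take an infinite sequence of points of $\N^r$ with distinct values. After passing to a subsequence, there is $J\subseteq[r]$ with the following property. In each coordinate $j\notin J$ the sequence has a constant entry $c_j$, and in each coordinate of $J$ its entries are distinct and avoid $\tuple{w}$. Index the sequence by the numbers $t$ that do not occur in $\tuple{w}$. For $j\in J$, precompose the $j$th argument of $h$ with the injection that fixes $\tuple{w}$ and sends $t$ to the $j$th entry of the $t$th point.

The resulting polymorphism still violates $R$ at $\tuple{w}$. It also takes distinct values at the points that have $t$ on $J$ and $c_j$ outside $J$, as $t$ ranges over the numbers not in $\tuple{w}$. All these properties concern only its kernel, which is a $2r$-ary relation. They are expressed by an $\exists^*\forall^*$ sentence with existential variables $\tuple{w}$ and $c_j$. Conversely, a countably infinite model of this sentence gives a polymorphism of the required kind. Apply Fact~\ref{fact:ramsey} for each $J$.
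\end{proof}

\section{Equivalence and Q-cores}
\label{sec:equiv}

Following \cite{CMM}, a \emph{Q-core} of a template is a substructure, not necessarily induced, that is minimal under inclusion among those with the same QCSP. An infinite template may have a finite Q-core, in which case the finite-domain theory applies to it. We show that this situation cannot be recognised.

\subsection{Finite Q-cores}

Fix a tile system, and take $\cA:=\cA_{\{0,1\}}$ and $\cB$ from Lemma~\ref{lem:templates}. Add a relation symbol $P(x,y,u,v)$, interpreted by $x=y\wedge u=v$ in $\cA$ and by $x=y\vee u=v$ in $\cB$. Every map from a power of $\cA$ to $\cB$ respects $P$, so the homomorphisms are still the good maps.

Let $\sgn(x):=\min(x,1)$. Define a pointed equality template $\cC$ by
\[R^{\cC}:=\{\tuple{x}\in R^{\cB}:\sgn(\tuple{x})\in R^{\cA}\}\]
for each symbol $R$. The identity is a surjective homomorphism $\cC\to\cB$, and $\sgn$ is a surjective homomorphism $\cC\to\cA$. By the last assertion of Lemma~\ref{lem:templates} and the definition of $P$, we have $R^{\cA}\subseteq R^{\cB}$ for every $R$. So $\cA$ is the substructure of $\cC$ induced on $\{0,1\}$.

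\begin{thm}\label{thm:qcore}
The following are equivalent.
\begin{enumerate}
\item[I.] The tile system is solvable.
\item[II.] $\QCSP(\cC)=\QCSP(\cA)$.
\item[III.] $\cC$ has a finite Q-core.
\item[IV.] $\QCSP(\cC)=\QCSP(\cF)$ for some finite structure $\cF$.
\end{enumerate}
\end{thm}
\begin{proof}
I $\Rightarrow$ II. The map $\sgn$ gives $\QCSP(\cC)\subseteq\QCSP(\cA)$. The good maps $h$ of Lemma~\ref{lem:complete} satisfy $\sgn(h(v))=v(*)$, so they are homomorphisms from $\cA^I$ to $\cC$. Lemma~\ref{lem:fromhom} gives the other inclusion.

II $\Rightarrow$ III holds because $\cA$ is a finite substructure of $\cC$, and III $\Rightarrow$ IV is immediate.

IV $\Rightarrow$ I. By Lemma~\ref{lem:tohom}, a finite power of $\cC$ maps homomorphically onto $\cF$. Since $\cF$ is finite, so does the same power of $\cC'$, where $\cC'$ is induced on $\{0,\ldots,l\}$ for some $l\geq1$. Also $\QCSP(\cF)=\QCSP(\cC)\subseteq\QCSP(\cB)$. By Theorem~\ref{thm:char} and composition, for every $n$ there are a finite $I$ and a homomorphism $g:(\cC')^I\to\cB$ with at least $ln$ values.

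Call $i\in I$ \emph{sensitive} if $g$ takes different values on two vectors that differ only at $i$ and are both non-zero there. Suppose two distinct coordinates are sensitive, with witnessing pairs $(x,y)$ and $(u,v)$. Then every column of $(x,y,u,v)$ is in $P^{\cC}$, but its image is not in $P^{\cB}$. So there is an $i\in I$ such that no other coordinate is sensitive.

Changing the non-zero entries of a vector outside $i$ to $1$, one at a time, therefore preserves its value. Hence, for some $c\in[l]$, the map $g$ takes at least $n$ values on the vectors with entry $0$ or $c$ at $i$ and entries $0$ or $1$ elsewhere. These vectors induce a copy of $\cA^I$, since exchanging $1$ and $c$ is an automorphism of $\cC$. We have found good maps with arbitrarily many values, and Lemma~\ref{lem:sound} shows that the tile system is solvable.
\end{proof}

\begin{cor}\label{cor:equiv}
For pointed equality templates, it is $\Pi^0_1$-complete to decide whether two templates have the same QCSP. It is undecidable whether such a template has a finite Q-core, and whether it has the QCSP of some finite structure.
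\end{cor}
\begin{proof}
The second assertion follows from Theorem~\ref{thm:qcore}. For the first, membership in $\Pi^0_1$ is clear, and we need only replace $\cA$ by an equivalent pointed equality template. Let $\cA'$ have domain $\N$ and relations $\{\tuple{x}:\sgn(\tuple{x})\in R^{\cA}\}$. Then $\sgn$ maps $\cA'$ homomorphically onto $\cA$. Conversely, send the vectors of $\cA^n$ with first entry $0$ to $0$, and the others to distinct positive numbers. This is a homomorphism to $\cA'$. So $\QCSP(\cA')=\QCSP(\cA)$, by Fact~\ref{fact:pres} and Lemma~\ref{lem:fromhom}.
\end{proof}

\subsection{The case of pure equality}

Although containment of equality templates is undecidable, their equivalence is trivial. The induction in the next proof is the classical one of S{\l}upecki and Yablonskii (see \cite{Lau}). For the structure of the polymorphism clones of equality templates, see \cite{BCP}.

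\begin{prop}\label{prop:eqequiv}
If $\cA$ and $\cB$ are equality templates and $\QCSP(\cA)=\QCSP(\cB)$, then $\cA=\cB$.
\end{prop}
\begin{proof}
Let $k\geq3$ bound the arities. It suffices to find a homomorphism $\cA\to\cB$ with at least $k$ values. Such a map is injective on a $k$-element set, on which every equality pattern of length at most $k$ occurs. So $R^{\cA}\subseteq R^{\cB}$ for all $R$, and the converse follows by symmetry. Assume that there is no such homomorphism.

By Theorem~\ref{thm:char}, some power of $\cA$ maps homomorphically to $\cB$, and restriction to the diagonal gives a homomorphism $\cA\to\cB$. It has finitely many values, so it is constant on an infinite set. Hence $R^{\cB}$ contains the constant tuples whenever $R^{\cA}\neq\emptyset$. So does $R^{\cA}$, since $\exists x\,R(x,\ldots,x)$ is a pH sentence. Thus constant maps are endomorphisms of $\cA$. A \emph{line} of a map on $\N^r$ is a unary map obtained by fixing all its arguments but one. Every line of a homomorphism $\cA^r\to\cB$ is now a homomorphism, and so has fewer than $k$ values.

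By Lemma~\ref{lem:tohom}, choose a homomorphism $g:\cB^s\to\cA$ that takes at least $k$ values on $E^s$, where $E$ is finite and $|E|\geq k$. Choose also a homomorphism $h:\cA^r\to\cB$ whose image contains $E$. Then $f:=g(h(\tuple{x}_1),\ldots,h(\tuple{x}_s))$, on disjoint tuples of variables, is a polymorphism of $\cA$. It takes at least $k$ values, but each of its lines takes fewer. After reordering the arguments, let $t\mapsto f(t,\tuple{b})$ be a non-constant line. Choose a point $(a,\tuple{b}')$ whose value does not occur on this line, and choose $a'$ with $f(a',\tuple{b})\neq f(a,\tuple{b})$. The three points $(a,\tuple{b})$, $(a',\tuple{b})$ and $(a,\tuple{b}')$ have distinct values.

Call a map on $\N$ \emph{almost constant} if it is constant outside a finite set. We claim that, for $2\leq j\leq k$, every almost constant map $\N\to\N$ with at most $j$ values is an endomorphism of $\cA$.

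Let $j=2$. The chosen line is an endomorphism that takes one value infinitely often and also takes another. Composing it with an injection and a permutation shows that the characteristic function $\delta_c$ of any singleton $\{c\}$ is an endomorphism. On the four points of $\{a,a'\}\times\{\tuple{b},\tuple{b}'\}$, the map $f$ takes at least three values, so it takes some value $c$ exactly once. Write the two sets as $\{a^0,a^1\}$ and $\{\tuple{b}^0,\tuple{b}^1\}$, with $f(a^0,\tuple{b}^0)=c$. For $\{0,1\}$-valued endomorphisms $u$ and $u'$, we have
\[\max(u(t),u'(t))=1-\delta_c\bigl(f(a^{u(t)},\tuple{b}^{u'(t)})\bigr).\]
Each argument of $f$ here is a constant, or a permutation applied to $u$ or $u'$, so this map is an endomorphism. Hence the characteristic functions of finite sets are endomorphisms. Up to renaming values, this is the claim for $j=2$.

Let $3\leq j\leq k$. Extend our three points to $j$ points with distinct values under $f$. In each coordinate they have at most $j-1$ distinct entries. By induction, every almost constant map from $\N$ into these points is a homomorphism $\cA\to\cA^{rs}$. Composing with $f$ and a permutation proves the claim for $j$.

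Finally, take an almost constant map from $\N$ onto $k$ points of $\N^r$ with distinct values under $h$. By the claim, it is a homomorphism $\cA\to\cA^r$. Its composition with $h$ takes $k$ values, a contradiction.
\end{proof}

\section{Final Remarks}
\label{sec:final}

The table records the status of the three problems. In each column, all the input templates are of the stated kind. The first column follows from \cite{CMM,BBCJK}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & finite & equality & pointed equality\\
\hline
containment & decidable & undecidable & undecidable\\
equivalence & decidable & decidable & undecidable\\
pH-definability & decidable & decidable & undecidable\\
\hline
\end{tabular}
\end{center}

\textbf{Containment}. The example of \cite{CMM} with an infinite target shows that containment need not be determined by $\Pi_2$ sentences. Our obstruction is independent of that one, since for equality templates it is so determined (Theorem~\ref{thm:char}). What cannot be bounded is the number of universal variables. The arities in our reduction grow with the tile system. This is unavoidable, as there are only finitely many pairs of equality relations of each arity.

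\textbf{Definability}. Theorem~\ref{thm:def} applies to the templates definable in $(\mathbb{Q};<,0)$. It does not apply to $(\mathbb{Q};<)$, where no element can be named. Is pH-definability decidable for temporal templates, and do surjective polymorphisms characterise it?

\textbf{Q-cores}. For pointed equality templates, having the QCSP of some finite structure is a $\Sigma^0_2$ property, and Theorem~\ref{thm:qcore} shows it to be $\Pi^0_1$-hard. We have not determined its exact degree.

\begin{thebibliography}{99}

\bibitem{BC} M.~Bodirsky and H.~Chen. Quantified equality constraints. \emph{SIAM J. Comput.} 39(8), 2010.

\bibitem{BCP} M.~Bodirsky, H.~Chen and M.~Pinsker. The reducts of equality up to primitive positive interdefinability. \emph{J. Symb. Log.} 75(4), 2010.

\bibitem{BN} M.~Bodirsky and J.~Ne\v{s}et\v{r}il. Constraint satisfaction with countable homogeneous templates. \emph{J. Log. Comput.} 16(3), 2006.

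\bibitem{BPT} M.~Bodirsky, M.~Pinsker and T.~Tsankov. Decidability of definability. \emph{J. Symb. Log.} 78(4), 2013.

\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{BBCJK} F.~B\"orner, A.~Bulatov, H.~Chen, P.~Jeavons and A.~Krokhin. The complexity of constraint satisfaction games and QCSP. \emph{Inf. Comput.} 207(9), 2009.

\bibitem{BM} S.~Bova and F.~Mogavero. Herbrand property, finite quasi-Herbrand models, and a Chandra-Merlin theorem for quantified conjunctive queries. In \emph{LICS}, 2017.

\bibitem{CMM} H.~Chen, F.~Madelaine and B.~Martin. Quantified constraints and containment problems. \emph{Log. Methods Comput. Sci.} 11(3:9), 2015. arXiv:1310.1016.

\bibitem{CM} H.~Chen and M.~M\"uller. An algebraic preservation theorem for $\aleph_0$-categorical quantified constraint satisfaction. \emph{Log. Methods Comput. Sci.} 9(1), 2013.

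\bibitem{Keisler} H.~J.~Keisler. Reduced products and Horn classes. \emph{Trans. Amer. Math. Soc.} 117, 1965.

\bibitem{KLOT} B.~Klin, S.~Lasota, J.~Ochremiak and S.~Toru\'nczyk. Homomorphism problems for first-order definable structures. In \emph{FSTTCS}, 2016.

\bibitem{Larrauri} A.~Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. In \emph{FOCS}, 2025.

\bibitem{Lau} D.~Lau. \emph{Function Algebras on Finite Sets}. Springer, 2006.

\bibitem{McKenzie} R.~McKenzie. The residual bound of a finite algebra is not computable. \emph{Int. J. Algebra Comput.} 6(1), 1996.

\bibitem{Ramsey} F.~P.~Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} (2) 30, 1930.

\bibitem{Wang} H.~Wang. Dominoes and the AEA case of the decision problem. In \emph{Proc. Symposium on Mathematical Theory of Automata}, Polytechnic Press, 1963.

\bibitem{Willard} R.~Willard. Testing expressibility is hard. In \emph{CP}, 2010.

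\bibitem{ZMW} D.~Zhuk, B.~Martin and M.~Wrona. The complete classification for quantified equality constraints. In \emph{SODA}, 2023.

\end{thebibliography}

\end{document}
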